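# Score Approximation Away from the Data: Sharp Network Size on Arbitrary Low-Dimensional Structures

Claude

*Autonomous unpublished manuscript*

## Abstract

Score approximation theorems measure error on noisy training data, but guidance, editing and inverse-problem solvers also evaluate the score elsewhere. We determine the cost of remaining accurate when inputs are displaced by a distance $\rho\ge\sqrt{t_0}$, where $t_0$ is the early stopping time. Suppose the support has Minkowski dimension $d$ and lies in a $C^2$ manifold of dimension $k$, possibly the whole space. In fixed ambient dimension, the optimal size of a ReLU network of polylogarithmic depth is
$$t_0^{-d/2}\,(\rho/\sqrt{t_0})^{2\alpha_k-d},$$
up to factors polylogarithmic in $t_0$ and the accuracy. The exponent $\alpha_k\in[d/2,d)$ is explicit for every real $d$. For $d=1$ it equals $1-2^{-k}$. The manifold dimension, which does not affect the exponent on the data, therefore matters away from it. Requiring the EA regularity of Mu et al. at every point and scale is worth exactly one dimension: it replaces $\alpha_k$ by $\max\{d/2,\alpha_{k-1}\}$.

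## 1 Introduction

Approximation theory for diffusion models has steadily shed its smoothness assumptions. Mu et al. (2026) approximate the score of any compactly supported distribution by covering its support with small balls, attaching a Taylor module to each, and combining the modules by a Softmax. Their bounds and experiments indicate that network size is governed by the Minkowski dimension of the support, and not by the dimension of a manifold containing it.

Their analysis applies within distance $\lambda\sqrt t$ of what they call an *EA regular* point. A logarithmic $\lambda$ suffices for noisy training data. Once a guidance term, a data-consistency step or an adversary moves the input, $\lambda$ may be as large as $t^{-1/2}$. What is the true cost of a large $\lambda$? Does it depend only on the Minkowski dimension, and does it fall if every point is EA regular?

At distance one from the data, the Gaussian kernel can distinguish points at separation $t$, instead of $\sqrt t$. Covering by balls then needs about $t_0^{-d}$ modules, compared with $t_0^{-d/2}$ on the data. We show that the answer generally lies strictly between the two. Our contributions are:

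- We determine the optimal network size for every displacement radius and every real $d$, up to logarithms. The upper bound holds for adversarial displacements. The lower bound allows unrestricted real weights.
- We replace balls by ellipsoidal cells adapted to the distribution. Moment matching on these cells has exponentially small *relative* error, even where the density is tiny.
- We show that EA regularity at all points and scales removes exactly one dimension from the exponent.

## 2 Background and Related Work

We use the variance exploding scheme $p_t=p_0*\mathcal N(0,tI_n)$, for which
$$\nabla\log p_t(x)=\frac{s^*(x,t)-x}{t},\qquad s^*(x,t)=\frac{\int y\,e^{-\|x-y\|^2/2t}dp_0(y)}{\int e^{-\|x-y\|^2/2t}dp_0(y)}.$$
A ReLU network $s_\theta$ predicts $s^*$, so its score error is $\mathrm{err}(x,t)=\|s_\theta(x,t)-s^*(x,t)\|/t$. Its size $S$ counts nonzero weights and biases, and $D$ is its depth. We study
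$$\mathcal E_\rho=\sup_{t\in[t_0,T]}\Big(\mathbb E_{x\sim p_t}\sup_{\|v\|\le\rho}\mathrm{err}(x+v,t)^2\Big)^{1/2}.$$
The usual criterion is $\mathcal E_0$.

Fix integers $1\le k\le n$, a real $d\in(0,k]$, and constants $R,C_P,\kappa,T,C_1,C_2\ge1$. The letters $c,C$ denote positive constants depending only on these parameters. Balls are closed, and $N(K,r)$ is the least number of balls of radius $r$ covering $K$.

The class $\mathcal P$ consists of distributions whose support $K\subseteq B(0,R)$ satisfies two conditions.

1. $N(K,r)\le C_Pr^{-d}$ for $0<r\le1$.
2. For each $z\in K$, after a rigid motion taking $z$ to $0$, the set $K\cap B(z,1/\kappa)$ lies in the graph of a $C^2$ map $g:B^k(0,1/\kappa)\to\mathbb R^{n-k}$ with $\|Dg\|\le1$ and $\|D^2g\|\le\kappa$.

Condition 2 holds, for some $\kappa$, on any compact $C^2$ manifold of dimension $k$ without boundary. It is vacuous when $k=n$.

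Following Mu et al., $z$ is $(C_1,C_2,r)$-**EA regular** if some ball $B(z_0,r)\ni z$ satisfies
$$p_0(B(y,r))<C_1e^{C_2\|y-z_0\|/r}\,p_0(B(z_0,r))\qquad\text{for all }y\in\mathbb R^n.$$
They prove that, at each fixed scale, most points of any compactly supported distribution are regular for suitable constants. Let $\mathcal P_{\rm EA}\subseteq\mathcal P$ be the class in which every $z\in K$ is regular at every scale. Up to the constants, this is the doubling condition (Appendices A and D).

### 2.1 Prior Theoretical Guarantees

Oko et al. (2023), Chen et al. (2023) and Zhang et al. (2026) approximate scores of regular densities on cubes, subspaces and manifolds. Without smoothness, Gatmiry et al. (2025) obtain piecewise polynomial approximations of polylogarithmic degree, and Gao and Jiao (2026) obtain ReLU networks of size $\tilde O(t_0^{-n/2})$. These guarantees are in $L^2(p_t)$. Gao and Jiao point out that the radius of analyticity can fall to order $t$ at atypical inputs, which is the obstacle we must handle. Luo et al. (2026) study the statistical cost of distribution shift, whereas our subject is network size.

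| | Mu et al., order $M$ | Gao and Jiao | This work |
|---|---|---|---|
| Exponent of $1/t_0$ at $\rho=0$ | $\frac{M+2}{2(M+1)}d$ | $n/2$ | $d/2$ |
| Exponent of $1/t_0$ at $\rho\asymp1$ | $\frac{M+2}{M+1}d$, by enlarging $\lambda$ in their Theorem 2 | not treated | $\alpha_k<d$, **sharp** |
| Dependence on accuracy $\epsilon$ | $\epsilon^{-d/(M+1)}$ | polylogarithmic | polylogarithmic |
| Dependence on $n$ | polynomial | $n$ fixed | $n$ fixed |

Several ideas below are borrowed. The partition, expansion and Softmax scheme follows Mu et al. Moment matching for Gaussian mixtures is classical (Ghosal and van der Vaart, 2001; Ma et al., 2024). Packing positions and normals together goes back to Dudley (1974), and anisotropic cells are standard in polytope approximation (Arya et al., 2012). Our cells are Dikin ellipsoids of a log-Laplace transform, whose self-concordance is the idea behind the entropic barrier (Bubeck and Eldan, 2015). Trading weights for an extra coordinate is familiar from power diagrams (Aurenhammer, 1987).

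## 3 Main Results

This section states four theorems and explains their mechanisms. Full proofs are in the appendices.

Write $d=q+\vartheta$ with $q=\lfloor d\rfloor$. Set $\beta_i=1$ for $i\le0$, and define
$$2\beta_i=(1-\vartheta)\beta_{i-q}+\vartheta\beta_{i-q-1}\quad(i\ge1),\qquad \alpha_j=\beta_1+\dots+\beta_j,\quad\alpha_0=0.\tag{1}$$
For $d<1$, the recursion means $\beta_i=\frac d{1+d}\beta_{i-1}$. In all cases $0<\beta_i\le\frac12$ for $i\ge1$. Two closed forms are
$$\alpha_j=d\Big(1-\big(\tfrac d{1+d}\big)^j\Big)\quad(d\le1),\qquad \alpha_{ad+b}=d-2^{-a}\big(d-\tfrac b2\big)\quad(d\in\mathbb N,\ 0\le b<d).$$
The sequence $\alpha_j$ increases strictly to $d$, and $2\alpha_j-d$ has the sign of $j-d$ (Appendix E).

**Theorem 1.** *Let $(\mathcal Q,j)$ be either $(\mathcal P,k)$ or $(\mathcal P_{\rm EA},k-1)$. For $t_0,\epsilon\in(0,\frac14]$ and $0\le\rho\le2R$, put*
$$\lambda_0=\max\{1,\rho/\sqrt{t_0}\},\qquad L=\log\frac1{\epsilon t_0},\qquad \mathcal R_j=t_0^{-d/2}\lambda_0^{(2\alpha_j-d)_+}.$$

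*(1) Every $p_0\in\mathcal Q$ admits a network with $\mathcal E_\rho\le\epsilon$, $D\le CL^C$ and $S\le C\mathcal R_jL^C$. If $\rho=2R$, it also satisfies $\mathrm{err}\le\epsilon$ everywhere on $B(0,R)\times[t_0,T]$.*

*(2) Suppose $R,C_P,C_1,C_2$ exceed a threshold depending only on $n$ and $d$. If every $p_0\in\mathcal Q$ admits a network of size at most $S$ and depth at most $D$ with $\mathcal E_\rho\le c$, then*
$$SD\ge c\,\mathcal R_j/\log^2(1/t_0).$$
*When $d\ge1$, this holds even with the tolerance $\mathcal E_\rho\le c/\sqrt{t_0}$.*

Theorem 2 discretizes the distribution on adapted cells, and Theorem 3 counts those cells. Together they give part (1). Theorem 4 gives part (2).

### 3.1 Theorem 2: Discretization on Adapted Cells

We work in a chart, with the noise scale normalized. Let $\lambda\ge2$ be a power of two, let $\mathbb B=B^k(0,\lambda)$, and let $\mu$ be a finite nonzero measure on $\mathbb B$. Call $F\in C^2(\mathbb B)$ *admissible* if $\|\nabla F\|\le\lambda$ and $\|\nabla^2F\|\le1$. The log-likelihoods of displaced inputs will be admissible.

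For $u\in\mathbb R^k$, define a probability density on $\Omega=B^k(0,2\lambda)$ by
$$\pi_u(\zeta)\propto\frac{e^{\langle\zeta,u\rangle}}{Z(\zeta)},\qquad Z(\zeta)=\int e^{\langle\zeta,w\rangle-\|w\|^2/2}d\mu(w).$$
It describes the inputs $\zeta$ whose posterior favors $u$. Since $\log Z$ is convex, $\pi_u$ is log-concave however irregular $\mu$ may be. Let $a_u$ and $\Sigma_u$ be its mean and covariance, and set
$$H_u=I+\Sigma_u,\qquad\|v\|_u^2=v^\top H_uv,\qquad\mathcal C(u)=\{w:\|w-u\|_u\le c_0\},$$
where $c_0=c_0(k)\le1$ is fixed in Appendix B. The cell $\mathcal C(u)$ is thin only in directions in which the inputs relevant to $u$ are spread out.

**Theorem 2.** *Let $E\subseteq\mathbb B$ be a Borel set covered by $P$ cells centered in $E$. Let $\mathcal V$ be a finite-dimensional space of continuous functions on $\mathbb B$ containing all polynomials of degree at most two. For each integer $M\ge1$, there is a positive measure $\nu$ on $E$, of mass $\mu(E)$ and with at most $P(M+1)^{\dim\mathcal V}$ atoms, such that*
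$$\Big|\int_Efe^F\,d(\mu-\nu)\Big|\le CP\,2^{-M}\int_{\mathbb B}e^Fd\mu$$
*for all admissible $F\in\mathcal V$ and all $f\in\mathcal V$ with $|f|\le1$ on $E$.*

The Taylor remainder on $\mathcal C(u)$ grows exponentially as the input moves away from $a_u$. Log-concavity makes the bound on that cell's posterior weight decay at least as fast.

### 3.2 Theorem 3: Counting the Cells

**Theorem 3.** *For $E\subseteq\mathbb B$, let $\mathcal N(E)=\sum_rr^dN(E,r)$, summed over powers of two in $[1/(4\lambda),4\lambda]$.*

*(1) $E$ is covered by at most $C(\log\lambda)^k\lambda^{(2\alpha_k-d)_+}\mathcal N(E)$ cells centered in $E$.*

*(2) Suppose $\mu(B(u,1/\lambda))\ge e^{-A}\mu(\mathbb B)$ for all $u\in E$, where $A\ge1$. Then $\alpha_k$ can be replaced by $\alpha_{k-1}$, at the cost of a factor $CA$.*

A short axis $b$ allows many cells to fit into the data space, but each then occupies a length $1/b$ in the input space. Both constraints are captured by one volume comparison. The following lemma solves the resulting optimization over cell shapes.

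**Lemma 1.** *Let $j\ge0$.*

*(a) For any $\frac12\ge\gamma_1\ge\dots\ge\gamma_j\ge0$, some $\sigma\in[0,1]$ satisfies*
$$d(1-\sigma)+\sum_{i=1}^j\min\{\gamma_i,(\sigma-\gamma_i)_+\}\le\alpha_j.$$

*(b) For every $\sigma\in[0,1]$,*
$$\sum_{i=1}^j\min\{\beta_i,(2\beta_i-\sigma)_+\}\le d(1-\sigma).$$

Under the mass bound in Theorem 3(2), the point $u$ is itself a relevant input for $u$. This prevents many cells from stacking along their shortest axis, and one term disappears from the optimization.

### 3.3 Theorem 4: Neural Network Lower Bound

**Theorem 4.** *Take the parameters of Theorem 1(2), and let $j\in\{k-1,k\}$ with $j\ge1$. There is a finite family in $\mathcal P$, with a common support, having the following property. Suppose each member admits a network of size at most $S$ and depth at most $D$ with*
$$\mathbb E\,\mathrm{err}(x+v,t_0)\le c,\qquad x\sim p_{t_0},\quad v\sim\mathrm{Unif}(B(0,\rho))\text{ independent}.$$
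*Then $SD\ge c\,t_0^{-d/2}\lambda_0^{2\alpha_j-d}/\log^2(1/t_0)$. For $d\ge1$, the tolerance may be $c/\sqrt{t_0}$. The family lies in $\mathcal P_{\rm EA}$ if $j=k-1$ or $\rho=0$.*

The extra cost thus appears already for random displacements. The support is built from lattices with spacings $\lambda_0^{2\beta_i-1}$, up to constants, in noise units. Each site stores one bit, which the score reveals on its own region of inputs. Lemma 1(b) is exactly the condition that these lattices obey the covering bound.

## 4 Examples

The table evaluates the optimal exponent of $1/t_0$ for $d=\log4/\log5$, the dimension used in the experiments of Mu et al.

| Setting | $k=1$ | $k=2$ | $k=3$ | $k\to\infty$ |
|---|---|---|---|---|
| $\rho=0$, either class | 0.431 | 0.431 | 0.431 | 0.431 |
| $\rho\asymp1$, $\mathcal P_{\rm EA}$ | 0.431 | 0.463 | 0.677 | 0.861 |
| $\rho\asymp1$, $\mathcal P$ | 0.463 | 0.677 | 0.776 | 0.861 |

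The first row is consistent with the similar scaling they observe on curves and surfaces, and with their conjectured $t_0^{-d/2}$ lower bound. The other rows separate curves from surfaces. These are worst-case exponents over classes, not measurements on their two fractals.

When $d=k$, displacement has no polynomial cost. In particular, taking $d=k=n$, every compactly supported distribution admits *uniform* score approximation on a fixed ball with size $\tilde O(t_0^{-n/2})$. This is the size Gao and Jiao obtain for mean squared error.

## 5 Conclusion

Away from the data, score complexity depends on both the Minkowski dimension and the dimension of the surrounding manifold, through the recursion (1). EA regularity at all points and scales lowers the latter by one.

Our constants and powers of logarithms depend on $n$, so the bounds of Mu et al. remain preferable when $n$ is large relative to the other parameters. Our hard instances depend on $t_0$, and we do not determine the exponent of an individual self-similar measure. The results concern representation and do not address training.

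## A Proof of Theorem 1

### A.1 Proof of Part 1 (Upper Bound)

**Step 1: Good inputs.** Set $\delta=c\epsilon^2t_0^{2+d/2}$ with $c$ small, and
$$\Gamma=\lambda_0+2+\sqrt n+\sqrt{2\log(1/\delta)}\le C\lambda_0\sqrt L.$$
For $t\in[t_0,T]$, call $(x,t)$ *good* if $p_0(B(x,\Gamma\sqrt t))\ge\delta$. For a good pair,
$$I(x,t):=\int e^{-\|x-y\|^2/2t}dp_0(y)\ge\delta e^{-\Gamma^2/2}.\tag{2}$$

Write $x=X+\sqrt t\,\xi$ with $X\sim p_0$ and $\xi$ standard Gaussian. Cover $K$ by $C_Pt_0^{-d/2}$ balls of radius $\sqrt{t_0}$ and discard those of mass below $\delta$. This shows that $p_0(B(X,2\sqrt{t_0}))\ge\delta$ except with probability $C_P\delta t_0^{-d/2}$. Also, $\|\xi\|\le\sqrt n+\sqrt{2\log(1/\delta)}$ except with probability $\delta$. Outside these two events, $(x+v,t)$ is good for every $\|v\|\le\rho$.

**Step 2: Charts and cells.** Choose a power of two $\lambda\in[2\lambda_0,4\lambda_0)$, and put $h=c'\sqrt{t_0/L}$. Since $\lambda_0\sqrt{t_0}\le2R$, a small $c'$ ensures $4\lambda h\le1/\kappa$.

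Partition $\mathbb R^n$ into half-open cubes of diameter $\lambda h/2$. For each cube $Q$ meeting $K$, pick $z\in K\cap Q$ and use the chart $y(u)=(hu,g(hu))$, $u\in\mathbb B$, centered at $z$. Let $\mu_Q$ and $E_Q$ represent $p_0|_{B(z,\lambda h)}$ and $K\cap Q$ in this chart.

For $r\le4\lambda$, a ball of radius $hr$ meets at most $C$ cubes. Hence
$$\sum_QN(E_Q,r)\le CN(K,hr)\le C(hr)^{-d},$$
and $\sum_Q\mathcal N(E_Q)\le Ch^{-d}\log\lambda$. By Theorem 3(1), the total number of cells is $P\le C\mathcal R_kL^C$.

Now suppose $p_0\in\mathcal P_{\rm EA}$. For $y\in K$, cover $B(y,4r)$ by $9^n$ balls of radius $r$ centered in it. EA regularity gives
$$p_0(B(y,4r))\le9^nC_1e^{5C_2}p_0(B(y,2r)).$$
Iterating, $p_0(B(y,r))\ge cr^C$ for $r\le1$. For $u\in E_Q$, the ball $B(y(u),h/\lambda)$ lies in $B(z,\lambda h)$, so $\mu_Q(B(u,1/\lambda))\ge e^{-CL}$. Theorem 3(2) gives $P\le C\mathcal R_{k-1}L^C$.

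**Step 3: A finite mixture.** In each chart, apply Theorem 2 with $M=\lceil\log_2(CP/\delta)\rceil\le CL$. Take $\mathcal V$ to be the polynomials of degree at most two in $y(u)$. Lifting and summing the resulting measures gives a probability measure $q_0$ on $K$ with $P'\le C\mathcal R_jL^C$ atoms.

Fix a good $(x,t)$. If $K\cap Q$ meets $B(x,2\Gamma\sqrt t)$, then $\|x-y(u)\|\le2\Gamma\sqrt t+3\lambda h$ on $\mathbb B$. For $c'$ small, the function $F(u)=-\|x-y(u)\|^2/2t$ therefore satisfies
$$\|\nabla F\|\le\frac{3h\Gamma}{\sqrt{t_0}}+\frac{5\lambda h^2}{t_0}\le\lambda,\qquad\|\nabla^2F\|\le\frac{5h^2}{t_0}+\frac{2\kappa h^2\Gamma}{\sqrt{t_0}}\le1.$$

Let $f(y)$ be $1$ or a coordinate of $y/R$. By Theorem 2, these cubes together contribute at most $\delta I(x,t)$ to
$$\Big|\int f(y)e^{-\|x-y\|^2/2t}\,d(p_0-q_0)(y)\Big|.$$
The other cubes contribute at most $2e^{-2\Gamma^2}\le2\delta I(x,t)$, by (2) and $e^{-\Gamma^2}\le\delta^2$. Taking ratios, the posterior mean under $q_0$ is within $C\delta$ of $s^*(x,t)$.

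**Step 4: The network.** We use the following standard facts (Yarotsky, 2017; Oko et al., 2023). For $U\ge2$ and $\eta\le\frac12$, multiplication on $[-U,U]^2$, the reciprocal on $[1/U,U]$, and the exponential on $(-\infty,0]$ have uniform $\eta$-approximations by ReLU networks of size and depth $\operatorname{polylog}(U/\eta)$.

If $q_0=\sum_iw_i\delta_{y_i}$, its posterior mean is the Softmax average of the $y_i$ with logits
$$\log w_i+\langle x/t,y_i\rangle-\|y_i\|^2/(2t).$$
Good inputs satisfy $\|x\|\le R+\Gamma\sqrt T$. Approximate $1/t$ and $x/t$, form the logits linearly, and subtract their maximum using an exact binary tree of ReLU gates. Then exponentiate, form the numerator and denominator, and divide. The exact denominator lies in $[1,P']$, so precision $\eta=c\delta/P'$ in each operation gives total error at most $\delta$. Finally, clamp each output coordinate to $[-R,R]$. The size is at most $CP'L^C$ and the depth at most $CL^C$.

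The score error is at most $C\delta/t_0$ at good pairs and at most $C/t_0$ everywhere. Step 1 gives $\mathcal E_\rho^2\le C\delta t_0^{-2-d/2}\le\epsilon^2$. If $\rho=2R$, every pair in $B(0,R)\times[t_0,T]$ is good, which proves the uniform bound. ∎

### A.2 Proof of Part 2 (Lower Bound)

The average error in Theorem 4 is at most $\mathcal E_\rho$. If $2\alpha_j\ge d$, that theorem applies directly. Otherwise $\mathcal R_j=t_0^{-d/2}$. In that case apply it with index $k$ and $\rho=0$, and use $\mathcal E_0\le\mathcal E_\rho$. ∎

## B Proof of Theorem 2

### B.1 Proof Step 1: Consequences of Log-Concavity

A log-concave density $f$ on $\mathbb R^k$ with mean zero and identity covariance satisfies $f\le C$ everywhere and $f\ge c$ on $B(0,1/9)$, with constants depending only on $k$ (Lovász and Vempala, 2007, Theorem 5.14).

If $f(z)\ge c/e$, then $f\ge c/e$ on the convex hull of $z$ and this ball. Since $\int f=1$, this forces $\|z\|<C'$. Thus $f\le f(0)/e$ on the sphere of radius $C'$, and concavity of $\log f$ gives exponential decay beyond it. After an affine change of variables,
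$$\frac{\pi_u(\zeta)}{\pi_u(a_u)}\le C\exp\big(-c_1\|\Sigma_u^{-1/2}(\zeta-a_u)\|\big)\qquad(\zeta\in\Omega).\tag{3}$$
The same decay bounds the third moments of $f$.

Define
$$\psi(u)=\tfrac12\|u\|^2+\log\int_\Omega\frac{e^{\langle\zeta,u\rangle}}{Z(\zeta)}\,d\zeta.$$
Then $\nabla\psi(u)=u+a_u$ and $\nabla^2\psi(u)=H_u$, with $I\preceq H_u\preceq9\lambda^2I$. The third derivative is the third central moment of $\pi_u$, so
$$|D^3\psi(u)[v,w,w]|\le C\|v\|_u\|w\|_u^2.$$
Along $u_s=u+sv$, this gives $\big|\frac d{ds}\|v\|_{u_s}^{-1}\big|\le C/2$. If $\|v\|_u\le c_0$ with $c_0$ small, then $\|v\|_{u_s}\le2c_0$ for $s\in[0,1]$. Consequently $\big|\frac d{ds}\log\|w\|_{u_s}^2\big|\le2Cc_0$. Fix $c_0\le\min\{1,c_1/3\}$ small enough that
$$\tfrac12H_u\preceq H_w\preceq2H_u\qquad(w\in\mathcal C(u)).\tag{4}$$

### B.2 Proof Step 2: Tilted Moment Matching

Partition $E$ into $P$ Borel pieces, each contained in one cell. It suffices to treat a piece $E'\subseteq\mathcal C(u)$ and sum the errors. Write $a=a_u$ and $G(w)=\langle a,w\rangle-\|w\|^2/2$. Let $\mathcal V^M$ be the span of products of $M$ elements of $\mathcal V$. Its dimension is less than $(M+1)^{\dim\mathcal V}$.

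The Richter–Tchakaloff theorem states that the integrals of $m$ integrable functions against a positive measure on $E'$ are reproduced by a positive measure with at most $m$ atoms in $E'$ (see Bayer and Teichmann, 2006). Choose $\nu'$ to agree with $\mu|_{E'}$ on the constants and on $e^G\mathcal V^M$. In particular,
$$\int e^Gd\nu'=\int_{E'}e^Gd\mu\le Z(a).\tag{5}$$

### B.3 Proof Step 3: Single Cell Error Analysis

Let $F\in\mathcal V$ be admissible, and put $\zeta=u+\nabla F(u)\in\Omega$. The Hessian of $F(w)+\|w\|^2/2$ lies between $0$ and $2I$. Hence, for a constant $b$,
$$F(w)=b+\langle\zeta,w\rangle-\tfrac12\|w\|^2+r(w),\qquad0\le r(w)\le\|w-u\|^2\quad\text{on }\mathbb B.$$
It follows that $\int e^Fd\mu\ge e^bZ(\zeta)$. We can also write
$$F=b+\langle\zeta-a,u\rangle+G+\phi,\qquad\phi(w)=\langle\zeta-a,w-u\rangle+r(w),$$
where $\phi\in\mathcal V$. With $\Delta=\|\Sigma_u^{-1/2}(\zeta-a)\|$, we have $|\phi|\le c_0\Delta+1$ on $E'$.

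The function $f\sum_{l<M}\phi^l/l!$ belongs to $\mathcal V^M$, and
$$\Big|e^\phi-\sum_{l<M}\frac{\phi^l}{l!}\Big|\le\frac{|\phi|^Me^{|\phi|}}{M!}\le2^{-M}e^{3|\phi|}.$$
Moment matching and (5) therefore give
$$\begin{aligned}\Big|\int_{E'}fe^Fd(\mu-\nu')\Big|&\le2^{1-M}e^{3c_0\Delta+3}\,e^{b+\langle\zeta-a,u\rangle}Z(a)\\&=2^{1-M}e^{3c_0\Delta+3}\,\frac{\pi_u(\zeta)}{\pi_u(a)}\,e^bZ(\zeta).\end{aligned}$$
By (3) and $3c_0\le c_1$, this is at most $C2^{-M}\int e^Fd\mu$. ∎

## C Proof of Theorem 3

### C.1 Proof of Part 1 (General Case)

Let $\mathcal C'(u)=\{w:\|w-u\|_u\le c_0/3\}$. Choose a maximal set $U\subseteq E$ for which these smaller cells are disjoint. It is finite, because each contains a ball of radius $c/\lambda$. For $w\in E$, the cell $\mathcal C'(w)$ meets some $\mathcal C'(u)$ with $u\in U$. By (4), $H_u\preceq4H_w$, so $\|w-u\|_u\le c_0$. Thus the cells centered in $U$ cover $E$.

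Round the eigenvalues of $H_u^{-1/2}$ down to powers of two,
$$1\ge b_1\ge\dots\ge b_k\ge1/(4\lambda).$$
This splits $U$ into at most $C(\log\lambda)^k$ groups. Fix a group $U_b$ and a number $\ell$ such that
$$\max\{2,1/b_k\}\le\ell\le4\lambda,\qquad\|a_u-u\|\le\ell\quad(u\in U_b).\tag{6}$$
The choice $\ell=4\lambda$ always works.

Let $1/\ell\le r\le\ell$, and consider the points $u\in U_b$ in a ball $B(z,r)$. The sets $W_u=\mathcal C'(u)\cap B(u,r)$ are disjoint, and each has volume at least $c\prod_i\min\{b_i,r\}$. The map
$$\Phi(w)=w+(r/\ell)\nabla\psi(w)$$
is injective because $\psi$ is convex. By (4), its Jacobian on $W_u$ is at least $c\prod_i(1+r/(\ell b_i^2))$.

For $w\in W_u$, (4) also gives $\|\nabla\psi(w)-\nabla\psi(u)\|\le1/b_k\le\ell$. By (6), $\|\nabla\psi(u)-2z\|\le\ell+2r$. All the images $\Phi(W_u)$ therefore lie in one ball of radius $Cr$. Comparing volumes and summing over a cover of $E$ yields
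$$\begin{aligned}|U_b|&\le CN(E,r)\prod_{i=1}^k\frac{\max\{1,r/b_i\}}{1+r/(\ell b_i^2)}\\&\le CN(E,r)\prod_{i=1}^k\min\big\{\ell b_i,\max\{1,r/b_i\}\big\}.\end{aligned}\tag{7}$$

Write $b_i=\ell^{2\gamma_i-1}$ and $r=\ell^{2\sigma-1}$, so that $\gamma_i\in[0,\frac12]$ and $\sigma\in[0,1]$. The last bound becomes
$$Cr^dN(E,r)\;\ell^{\,2\left[d(1-\sigma)+\sum_i\min\{\gamma_i,(\sigma-\gamma_i)_+\}\right]-d}.$$
Choose $\sigma$ by Lemma 1(a). Rounding $r$ down to a power of two shows that $r^dN(E,r)\le2^d\mathcal N(E)$. Hence $|U_b|\le C\ell^{2\alpha_k-d}\mathcal N(E)$. Summing over the groups proves the claim. ∎

### C.2 Proof of Part 2 (Regular Case)

For $u\in E$, we have $\pi_u(\zeta)\propto1/Y(\zeta)$, where
$$Y(\zeta)=\int e^{\langle\zeta-u,w-u\rangle-\|w-u\|^2/2}d\mu(w).$$
Clearly $Y(u)\le\mu(\mathbb B)$. Since $\|a_u-u\|\le3\lambda$, we also have $Y(a_u)\ge e^{-4}\mu(B(u,1/\lambda))$. Thus $\pi_u(u)/\pi_u(a_u)\ge e^{-A-4}$.

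By (3), $\|\Sigma_u^{-1/2}(u-a_u)\|\le CA$, and so $\|a_u-u\|\le CA/b_k$ on $U_b$. Taking $C\ge2$, condition (6) holds with $\ell=\min\{4\lambda,CA/b_k\}$. The last factor of the product in (7) is now at most $\ell b_k\le CA$. Applying Lemma 1(a) to the other $k-1$ factors gives
$$|U_b|\le CA\,\ell^{2\alpha_{k-1}-d}\mathcal N(E)\le CA\,\lambda^{(2\alpha_{k-1}-d)_+}\mathcal N(E).\qquad∎$$

## D Proof of Theorem 4

We measure lengths in units of $\sqrt{t_0}$, so the noise has unit variance. Steps 1–3 apply to any $1\le\lambda\le t_0^{-1/2}$, and their constants depend only on $n$ and $d$.

### D.1 Proof Step 1: One Block

For $1\le i\le j$, set $b_i=\lambda^{2\beta_i-1}$ and $m_i=\lceil\lambda^{2\beta_i}\rceil$, and let $\mathsf B=\operatorname{diag}(b_i)$. Then
$$1/\lambda\le b_i\le1,\qquad m_i\le2\lambda,\qquad\lambda\le m_i/b_i\le2\lambda.\tag{8}$$
Let $J$ be a large constant. Each site $s\in\prod_i\{0,\dots,m_i-1\}$ carries a bit $\omega_s\in\{\pm1\}$ and two indices $w=Js\pm e_1\in\mathbb R^j$. Place an atom at $y(w)$ with weight proportional to $(2\pm\omega_s)\varpi(w)$, as follows. Unused coordinates are zero. The last column defines an auxiliary function for each $\eta\in[0,1]^n$.

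| Case | $y(w)$ | $\varpi(w)$ | $V(w)$ |
|---|---|---|---|
| $j=k$ | $\mathsf Bw$ | $e^{(\lVert\mathsf Bw\rVert^2-\lVert w\rVert^2)/2}$ | $\frac12\lVert w\rVert^2$ |
| $j=k-1$ | $\big(\mathsf Bw,\frac{\lVert w\rVert^2}{2J\lambda}\big)$ | $1$ | $\frac12\lVert y(w)\rVert^2+\frac{1+\eta_k}2\lVert w\rVert^2$ |

On the box $|w_i|\le Jm_i$, differentiation and (8) give
$$I\preceq\nabla^2V\preceq CI,\qquad|\partial_iV(w)|\le C|w_i|,\qquad\|y(w)-y(w')\|\asymp\|\mathsf B(w-w')\|,\tag{9}$$
with constants independent of $J$.

Let $\xi=(\eta_1,\dots,\eta_j)$. Define the input $x_s(\eta)\in\mathbb R^n$ to have first $j$ coordinates $\mathsf B^{-1}(\nabla V(Js)+\xi)$, and $i$th coordinate $-J\lambda(1+\eta_i)$ for $i>j$. In both cases, the posterior weight of $w=Js'\pm e_1$ at this input is proportional to $(2\pm\omega_{s'})e^{\phi(w)}$, where
$$\phi(w)=\langle\xi,w-Js\rangle-\big[V(w)-V(Js)-\langle\nabla V(Js),w-Js\rangle\big].$$

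By (9), $|\phi(Js\pm e_1)|\le C$. Conditionally on site $s$, the mean of $w_1-Js_1$ is
$$\tanh\big(a+\tfrac12\omega_s\log3\big),\qquad a=\tfrac12\big(\phi(Js+e_1)-\phi(Js-e_1)\big).$$
Its two possible values differ by at least $6c_*$, for some $c_*>0$ independent of $J$.

Also, $\phi(w)\le\sqrt k\,\|w-Js\|-\frac12\|w-Js\|^2$. Fix $J>\sqrt k+2$ large enough that all other sites together change this mean by at most $c_*$. By (8) and (9), all atoms and inputs lie in $B(0,R_0\lambda)$ for a constant $R_0\ge1$.

### D.2 Proof Step 2: Many Blocks

Put $m_0=\lceil(\lambda\sqrt{t_0})^{-d/k}\rceil$. Translate the block and its inputs by $J'\lambda g$, for $g\in\{0,\dots,m_0-1\}^k$. Give each block mass $m_0^{-k}$ and its own bits. The total number of bits is
$$N_*=m_0^k\prod_im_i\asymp t_0^{-d/2}\lambda^{2\alpha_j-d}.$$
At an input of one block, the other blocks change the posterior mean by at most
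$$\sum_{g\in\mathbb Z^k\setminus\{0\}}(J'\|g\|+2R_0)\lambda\,\exp\Big(2R_0^2\lambda^2-\tfrac12(J'\|g\|-2R_0)^2\lambda^2\Big).$$
For a large constant $J'$, this is at most $c_*/\lambda\le c_*b_1$ for all $\lambda\ge1$. Consequently, there are thresholds $\tau_{g,s}(\eta)$, independent of all the bits, such that
$$\omega_{g,s}\big(\mathbb E[y_1\mid x_{g,s}(\eta)]-\tau_{g,s}(\eta)\big)\ge c_*b_1.\tag{10}$$

### D.3 Proof Step 3: Membership in the Classes

The common support $K$ lies in a $k$-plane. Its radius in the original units is at most $Cm_0\lambda\sqrt{t_0}\le C$.

By (9), each block is bi-Lipschitz equivalent to a product whose $i$th factor has $\asymp m_i$ points with gaps $\asymp b_i$. Hence every ball of radius $r$ centered in $K$ contains $\asymp\chi(r)$ atoms, where
$$\chi(r)=\min\{m_0,1+r/\lambda\}^k\prod_{i=1}^j\min\{m_i,1+r/b_i\}.$$
Since $\chi(2r)\le4^k\chi(r)$, a packing argument gives $N(K,r)\le CN_*/\chi(r)$.

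For $r=\lambda^{2\sigma-1}$ with $\sigma\in[0,1]$, Lemma 1(b) yields
$$N(K,r)\le Cm_0^k\lambda^{2\sum_i\min\{\beta_i,(2\beta_i-\sigma)_+\}}\le Cm_0^k(\lambda/r)^d.$$
The final bound also holds for $r<1/\lambda$, because $\alpha_j\le d$. For $r>\lambda$, we have $N(K,r)\le C\max\{1,m_0^k(\lambda/r)^k\}$. Since $d\le k$ and $m_0^k\lambda^d\le Ct_0^{-d/2}$, all three ranges give
$$N(K,r)\le C(r\sqrt{t_0})^{-d}\qquad\text{whenever }r\sqrt{t_0}\le1.$$
Thus the family lies in $\mathcal P$.

If $j=k-1$ or $\lambda=1$, all atom weights are comparable. The measure $p$ is then doubling with some constant $2^a\le C$. For $z\in K$ and any $y$,
$$p(B(y,r))\le2^a(1+\|y-z\|/r)^a\,p(B(z,r))\le2^ae^{a\|y-z\|/r}p(B(z,r)).$$
So the family lies in $\mathcal P_{\rm EA}$ in these cases.

### D.4 Proof Step 4: Counting Sign Patterns

Let $\bar\rho=\rho/\sqrt{t_0}$, and choose $\lambda=\max\{1,\bar\rho/(8R_0R)\}$. Then $\lambda\asymp\lambda_0$ and $\lambda\le t_0^{-1/2}$.

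The sum of a standard Gaussian and a uniform point of $B(0,\bar\rho)$ has density at least $c\lambda^{-n}$ on $B(0,2R_0\lambda)$. For $\lambda=1$, this follows from the Gaussian density. For $\lambda>1$, restrict to the event that the Gaussian has norm at most one. Hence, for every choice of bits, $x+v$ has density at least $cm_0^{-k}\lambda^{-n}$ on each ball $B(J'\lambda g,R_0\lambda)$.

The maps $\eta\mapsto x_{g,s}(\eta)$ are injective, with constant Jacobian $(J\lambda)^{n-j}/\det\mathsf B$ in absolute value. Their images are disjoint. Indeed, within a block the last $n-j$ coordinates determine $V$, and $\|\nabla V(Js)-\nabla V(Js')\|\ge J$ for $s\ne s'$. For uniform $(g,s,\eta)$, the input $x_{g,s}(\eta)$ therefore has density at most $m_0^{-k}\lambda^{-n}$, by (8). Its law is dominated by $C$ times that of $x+v$.

Decode $\omega_{g,s}$ by comparing the network's first output with $\tau_{g,s}(\eta)$. By (10), a wrong bit costs score error at least $c_*b_1/\sqrt{t_0}$ in the original units. This is always at least $c_*$, and it equals $c_*/\sqrt{t_0}$ when $d\ge1$. With a small enough constant in the tolerance, the fraction of wrong bits, averaged over $\eta$, is at most $1/8$ for each $\omega$.

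Averaging over $\omega$, we find one $\eta$ at which half of all bit vectors are decoded with at most $N_*/4$ errors. A Hamming ball of that radius contains at most $2^{N_*}e^{-N_*/8}$ vectors. The networks thus realize at least $\frac12e^{N_*/8}$ sign patterns on $N_*$ fixed inputs and thresholds.

There are at most $(CS)^{CS}$ architectures of size at most $S$. A ReLU architecture with $O(S)$ parameters and depth at most $D$ has pseudodimension $O(SD\log(2S))$ (Bartlett et al., 2019). Sauer's lemma now gives
$$N_*\le CSD\log(2S)\log(N_*+1).$$
Either $S\ge N_*$, or this implies $SD\ge cN_*/\log^2(N_*+1)$. Since $N_*\le Ct_0^{-d}$, the theorem follows. ∎

## E Proof of Lemma 1

Let $\alpha(x)=\int_0^x\beta_{\lceil s\rceil}ds$ for real $x$, so that $\alpha(j)=\alpha_j$. Recursion (1) says that $2\alpha(l)-\alpha(l-d)$ is constant over integers $l\ge0$. Evaluating at $l=0$,
$$2\alpha(l)=d+\alpha(l-d).\tag{11}$$
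The function $\alpha$ is strictly increasing and vanishes at zero. Thus (11) shows that $2\alpha_l-d$ has the sign of $l-d$, that $\alpha_l<d$, and that $\alpha_l\to d$.

**Part (a).** Set $\gamma_i=1$ for $i\le0$, and let $G(x)=\int_0^x\gamma_{\lceil s\rceil}ds$ for $x\le j$. Let $v$ be the minimum over $\sigma$ of the expression in (a). Taking $\sigma=1$ shows that $e:=G(j)-v\ge0$.

For $1\le l\le j$, take $\sigma=\gamma_{l-q}$. The summands with $i\le l-q$ vanish. Those with $l-q<i\le l$ are at most $\sigma-\gamma_i$, a quantity that is zero for any such $i\le0$. Those with $i>l$ are at most $\gamma_i$. Therefore
$$\begin{aligned}v&\le d(1-\sigma)+q\sigma-\big(G(l)-G(l-q)\big)+G(j)-G(l)\\&=d+G(l-d)-2G(l)+G(j).\end{aligned}$$
Combining this with (11),
$$2(G-\alpha)(l)\le(G-\alpha)(l-d)+e.$$
The function $G-\alpha$ vanishes on $(-\infty,0]$ and is affine between integers. Its maximum $\Delta$ on $(-\infty,j]$ is either zero or attained at an integer $l\in[1,j]$, in which case $2\Delta\le\Delta+e$. In both cases $\Delta\le e$, and so $v=G(j)-e\le\alpha_j$.

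**Part (b).** Put $f_i=(\beta_i-\sigma)_+$. Then $f_i=1-\sigma$ for $i\le0$, and the $i$th summand equals $(2\beta_i-\sigma)_+-f_i$. By (1) and convexity, it is at most
$$(1-\vartheta)(f_{i-q}-f_i)+\vartheta(f_{i-q-1}-f_i).$$
Since $f_i\ge0$, telescoping gives $\sum_{i=1}^j(f_{i-m}-f_i)\le m(1-\sigma)$ for every integer $m\ge0$. The total is therefore at most
$$\big((1-\vartheta)q+\vartheta(q+1)\big)(1-\sigma)=d(1-\sigma).\qquad∎$$
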